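# VANISHING RENEGING AND THE COMPUTATION OF NEARLY OPTIMAL CONSTRAINED POLICIES IN STABILIZABLE QUEUEING NETWORKS

Claude

*Autonomous unpublished manuscript*

A discrete-time Markovian network with $d$ infinite buffers incurs bounded costs for service, missed deadlines, long queues, and lost throughput. One expected average cost is to be minimized under constraints on the others. We show that, if the network is stabilizable, its achievable cost vectors are determined to within $O(N^{-1/(3d+2)})$ by a finite-state problem in which a fraction $1/N$ of every queue reneges in each slot. When the constraints are strictly feasible, linear programming then yields feasible, nearly optimal policies, either among all policies or among stable ones. Examples show that buffer truncation can converge to the wrong value and that every stationary policy can be far from optimal.

## 1. INTRODUCTION

Suppose that a controller wishes to run a network of queues cheaply while limiting the fraction of customers who miss a deadline. Sennott [13] approached such problems through the approximating sequence method of [12] and applied her theory to a single queue. She noted that the method had no known rate of convergence, and she singled out networks as needing further work.

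The difficulty is that a deadline cost is bounded. Once a queue is very long, further growth costs nothing. A good policy may therefore let some queues grow forever, or let them fill and drain in ever longer cycles. Such behavior has no steady state for a finite model to approximate. We show that it is nevertheless captured by the steady state of a different system, one with slow reneging.

The problem is as follows. A stochastic dynamic program $\Delta$ has state space $S=\Phi\times\mathbb Z_+^d$, where $\Phi$ is finite. In state $i=(\varphi,x)$, we call $\varphi$ the *phase* and $x$ the *queue vector*. Action sets are finite, and action $a$ incurs a cost vector
$$c(i,a)=(c_0(i,a),\dots,c_m(i,a))\in[0,1]^{m+1}.$$
A policy may randomize and may use any nonanticipating information. By the Derman–Strauch theorem [10, Thm. 5.5.1], some randomized Markov policy has the same state–action distribution in every slot.

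Fix the initial state $o=(\varphi_0,0)$. A policy $\theta$ *achieves* $r\in\mathbb R^{m+1}$ if
$$\limsup_{n\to\infty}\frac1n E_\theta\sum_{t=0}^{n-1}c_l(X_t,A_t)\le r_l,\qquad 0\le l\le m. \tag{1.1}$$
The set $\mathcal R$ of achievable vectors is convex, since the controller may choose between policies by an initial lottery. The *constrained optimization problem* (COP) has value
$$G=\inf\{r_0: r\in\mathcal R,\ r_l\le K_l\text{ for }1\le l\le m\}. \tag{1.2}$$

Section 2 states two assumptions on $\Delta$, homogeneity and recovery, and defines the approximating sequence. Section 3 shows how to carry an optimality inequality from one spatial scale to another. Section 4 contains the main theorem: under the two assumptions, a finite linear program determines $\mathcal R$ with polynomially small error.

Section 5 verifies the assumptions for stabilizable networks with monotone or throughput costs, and also treats optimization over stable policies. When all costs are monotone, it shows that buffer truncation gives the correct values and that a lottery over which queues to abandon is nearly optimal. Section 6 gives two counterexamples, one of them in the model of [13, Sect. 7].

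Altman [2] surveys the theory of COP. The average cost approximation theorems known to us use conditions that keep probability from escaping to infinity. These include contraction or ergodicity conditions [2,11] and costs that tend to infinity [13, Prop. 5.5]. Arapostathis et al. [3] combine conditions of both kinds for diffusions. Such conditions generally fail here. Work on delay constraints in networks has avoided the difficulty by discarding late packets [14], giving the delay-constrained queues finite buffers [9], or passing to heavy traffic [4]. We know of no earlier convergent method for the network problem treated here, even without a rate.

Several ideas are borrowed. Our recovery assumption is a controlled analogue of the communication condition of Dupuis and Ellis [6]. Treating long queues as infinite is the induced chain method [7]. Gluing local solutions across strata is familiar in homogenization; see Achdou and Le Bris [1]. Gradual truncation was used by Bhulai et al. [5] to preserve structural properties of value functions.

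## 2. THE APPROXIMATING SEQUENCE

Write $|x|$ for the $\ell^1$ norm, and put
$$\rho((\varphi,x),(\varphi',x'))=|x-x'|+1\{\varphi\ne\varphi'\}.$$
Lipschitz constants refer to $\rho$. Let $W$ be the associated transportation distance. By Kantorovich–Rubinstein duality, $W(\pi,\pi')$ is the maximum of $\pi(f)-\pi'(f)$ over 1-Lipschitz $f$. Vector inequalities are coordinatewise, and $\mathbf 1$ is a vector of ones.

**ASSUMPTION (Q1):** *There is an integer $b\ge1$ such that no queue changes by more than $b$ in a slot. The allowable actions, the costs, and the joint law of the next phase and the queue increment depend on $(\varphi,x)$ only through its* type *$(\varphi,x\wedge b)$.*

**ASSUMPTION (Q2):** *There is $M\ge1$ with the following property. Given states $i,j$ and a policy generating $(X_t,A_t)$ from $j$, some policy generating $(X'_t,A'_t)$ from $i$ satisfies, for every $n$,*
$$E\sum_{t<n}c(X'_t,A'_t)\le E\sum_{t<n}c(X_t,A_t)+M\rho(i,j)\mathbf 1, \tag{2.1}$$
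$$W(\operatorname{law}X'_n,\operatorname{law}X_n)\le M\rho(i,j). \tag{2.2}$$

Under (Q2), the set $\mathcal R$ is the same for all initial states. Given (Q1), a sufficient condition for (Q2) is that any $j$ can be reached from any $i$ in expected time $O(\rho(i,j))$: go to $j$ and then follow the given policy.

Some assumption beyond (Q1) is needed. A two-counter machine that pays 1 per slot until it halts satisfies (Q1), and approximating its average cost would decide halting. Compare Gamarnik [8].

For $0\le\sigma\le1$, define a transition law $P^\sigma$ as follows. First make an ordinary transition to $(\varphi',x')$. Then remove
$$\lfloor\sigma x'_k+\eta_k\rfloor \tag{2.3}$$
customers from queue $k$, where the $\eta_k$ are independent and uniform on $[0,1)$. The expected number removed is $\sigma x'_k$.

Let $\Delta_N$ have transition law $P^{1/N}$ and the original costs. It never leaves the finite set
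$$S_N=\Phi\times\{0,\dots,bN\}^d,$$
because a queue that reaches $bN$ or more loses at least $b$ customers.

For a distribution $\mu$ on the state–action pairs of $\Delta_N$, let $\nu$ be its state marginal and put
$$\delta(\mu)=W(\nu,\mu P^{1/N}).$$
We call $\mu$ *invariant* if $\delta(\mu)=0$. For a penalty $\Lambda>0$, define
$$\mathcal R_N^\Lambda=\{r:\ r\ge\mu(c)+\Lambda\delta(\mu)\mathbf 1\text{ for some }\mu\}. \tag{2.4}$$
Since $\delta(\mu)$ is the value of a transportation problem, optimization over this set is a finite linear program. For networks, the penalty will turn out to be unnecessary: invariant $\mu$ suffice.

Throughout,
$$\varepsilon=N^{-1/(3d+2)}.$$

## 3. CHANGE OF SCALE

Only (Q1) is used in this section. Long queues can be rescaled without changing the type, but short queues cannot. We therefore make one construction for each possible set of short queues and then glue the constructions together.

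For $J\subset\{1,\dots,d\}$, put $\chi_J(x)=1+\max_{j\in J}x_j$, with $\chi_\emptyset=1$. Say that $J$ *separates* $x$ if
$$\chi_J(x)\le\varepsilon^2N\quad\text{and}\quad\chi_J(x)\le\varepsilon^2x_k\ \text{ for all }k\notin J.$$

Let $Z$ be a set. Suppose that each $z\in Z$ has a queue vector $x(z)$ and a possibly empty set of *successors* $z'$, with $|x_k(z')-x_k(z)|\le\beta$ for every $k$. Write $\nabla f=f(z')-f(z)$.

**LEMMA 3.1:** *Let $\varepsilon\le1/4$ and $B>0$. Suppose that functions $U_J$ on $Z$ satisfy $|U_J-U_\emptyset|\le B\chi_J$ everywhere, and $|\nabla U_J|\le B$ whenever $J$ separates $x(z)$.*

*Then there is a function $V=U_\emptyset+O(B\varepsilon^2N)$ with the following property. For each $z$, there are probabilities $\alpha_J(z)$ on the sets separating $x(z)$ such that, for all successors,*
$$\nabla V=\sum_J\alpha_J(z)\nabla U_J+O(B\varepsilon). \tag{3.1}$$
*The implied constants depend only on $d$ and $\beta$.*

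**PROOF:** Put $R_l=\varepsilon^{-3l-2}$, so that $R_d=N$. Let $Z_l$ be the set of points with at most $l$ coordinates below $R_l$. Thus $Z_d=Z$.

We construct functions $V^l$ on $Z$ that satisfy (3.1) for $z\in Z_l$, and satisfy $|V^l-U_\emptyset|\le C_lBR_{l-1}$ everywhere. The empty set separates every point of $Z_0$, so we begin with $V^0=U_\emptyset$ and $C_0=0$.

Given $V^{l-1}$, put
$$R=R_{l-1},\qquad Q=(C_{l-1}+\beta+2)BR,\qquad D_J=U_J-V^{l-1}.$$
Let $\zeta$ equal 1 up to $R+1$, equal 0 from $R/\varepsilon$ on, and be linear in between. Let $\psi$ be the odd function whose derivative is 1 on $[0,Q]$, decreases linearly to 0 on $[Q,2Q]$, and vanishes thereafter. Define
$$V^l=V^{l-1}+\sum_{|J|=l}\zeta(\chi_J)\psi(D_J).$$
The required uniform bound follows from $|\psi|\le2Q$. Since $\zeta$ is $(2\varepsilon/R)$-Lipschitz,
$$\nabla V^l=\nabla V^{l-1}+\sum_{|J|=l}\zeta(\chi_J(x(z)))\,\nabla\psi(D_J)+O(B\varepsilon). \tag{3.2}$$

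Fix $z\in Z_l$. If the coefficient of $J$ in (3.2) is positive, then $\chi_J<R/\varepsilon=\varepsilon^2R_l$. Hence $J$ is exactly the set of coordinates below $R_l$, and it separates $x(z)$. In particular, at most one coefficient is positive.

Suppose first that $z\notin Z_{l-1}$. Then exactly $l$ coordinates lie below $R$, and their set $J$ has coefficient 1. At both $z$ and $z'$ we have $|D_J|\le Q$, so $\psi(D_J)=D_J$. Thus $\nabla V^l=\nabla U_J+O(B\varepsilon)$.

Suppose next that $z\in Z_{l-1}$, so that (3.1) holds for $V^{l-1}$. If all coefficients vanish, we are done. Otherwise $\nabla D_J=O(B)$ for the single relevant $J$. Taylor's formula, with remainder $O(B^2/Q)=O(B\varepsilon^2)$, gives
$$\nabla V^l=(1-\alpha)\nabla V^{l-1}+\alpha\nabla U_J+O(B\varepsilon).$$
Here $\alpha=\zeta(\chi_J)\psi'(D_J)\in[0,1]$ is evaluated at $z$. This completes the induction, and we take $V=V^d$. ■

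The weights in (3.1) do not depend on the successor. Consequently, an inequality for expected increments that holds for every separating $J$ also holds for $V$, up to $O(B\varepsilon)$.

We now specify a change of scale. Fix an integer $H\ge2$, fractions $\sigma\in\{0,1/N\}$ and $\sigma'\in[0,1/N]$, and a horizon $1\le n\le HN$. Let $q\ge1/H$, and let $q_0,\dots,q_n\in[q,Hq]$ satisfy
$$\sigma q_s\le\frac1N,\qquad \left|\frac{q_{s+1}}{q_s}-1-\sigma'+\sigma q_s\right|\le\frac1{N^2}. \tag{3.3}$$
Put $\tau_0=q_0N$ and $\tau_{s+1}=\tau_s+q_s$. Slot $s$ and queue vector $x$ under $P^{\sigma'}$ will correspond to time $\tau_s$ and queue vector $q_sx$ under $P^\sigma$.

The *random rounding* of a real number $y$ is $\lfloor y+\eta\rfloor$, with $\eta$ uniform on $[0,1)$. We extend functions of integer arguments to real arguments by taking expectations under independent random roundings. This is multilinear interpolation, and it preserves Lipschitz constants.

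Let $\xi_0,\dots,\xi_d$ be independent and uniform on $[1-\varepsilon,1]$, and let $\hat\tau_s$ be a random rounding of $\xi_0\tau_s$.

**PROPOSITION 3.2:** *Let $u(t,i)$ be $\Lambda$-Lipschitz in both $t\in\mathbb Z_+$ and $i\in S$. Suppose that vectors $\lambda(t)$ and a constant $g$ satisfy*
$$\lambda(t)\cdot c(i,a)-g+P^\sigma u(t+1,\cdot)(i,a)-u(t,i)\ge0 \tag{3.4}$$
*for all actions, whenever $t\le\lceil\tau_{n-1}\rceil$ and $\sigma x\le b\mathbf 1$. Put $\bar\lambda_s=E\lambda(\hat\tau_s)$. For sufficiently large $N$, there are functions $V_0,\dots,V_n$ on $S$ such that the following hold on $S_{HN}$:*

(i) *$V_s(\varphi,x)=u(\tau_s,\varphi,q_sx)+O(q\Lambda\varepsilon N)$.*

(ii) *$V_s$ is $(1+O(\varepsilon))q_s\Lambda$-Lipschitz.*

(iii) *If $s<n$ and $\sigma q_sx\le b\mathbf 1$, then, for all actions,*
$$q_s[\bar\lambda_s\cdot c(i,a)-g]+P^{\sigma'}V_{s+1}(i,a)-V_s(i)\ge-O(q\Lambda\varepsilon).$$

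*The implied constants and the threshold for $N$ depend only on $d,b,H$. In particular, $q$ may be arbitrarily large.*

**PROOF:** Let $Z=\{0,\dots,n\}\times S$. For $z=(s,\varphi,x)$ with $(\varphi,x)\in S_{HN}$, the successors are the points $(s',\varphi',x')\in Z$ with $s'\in\{s,s+1\}$ and every $|x'_k-x_k|\le b(H+2)+1$. These include all outcomes of a $P^{\sigma'}$ transition. Other points have no successors.

Treat time as coordinate 0, and put $y=(\tau_s,q_sx_1,\dots,q_sx_d)$. Given $J$, let $I=\{0,\dots,d\}\setminus J$. Listing the arguments of $u$ in the order phase, $I$, $J$, define
$$F(y;\varphi,x)=E\,u(\varphi,(\xi_ky_k)_{k\in I},x_J),\qquad F^0(y)=F(y;\varphi_0,0),$$
$$U_J(z)=F^0(y)+q_s[F(y;\varphi,x)-F^0(y)]. \tag{3.5}$$
The Lipschitz property gives $F-F^0=O(\Lambda\chi_J)$ and $U_J-U_\emptyset=O(q\Lambda\chi_J)$.

*Step 1: Increments of $U_J$.* Suppose that $J$ separates $x$, and let $y'$ belong to a successor. Then
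$$y_k\ge q\varepsilon^{-2}\chi_J\quad(k\in I),\qquad y'-y=O(q). \tag{3.6}$$
For $k\in I$, put $p_k=E\,\partial_ku(\varphi_0,(\xi_ly_l)_{l\in I},0)$, so that $|p_k|\le\Lambda$. We claim that
$$E\,\partial_ku(\tilde\varphi,(\xi_l\tilde y_l+w_l)_{l\in I},\tilde x_J)=p_k+O(\Lambda\varepsilon) \tag{3.7}$$
for every phase $\tilde\varphi$, whenever $\tilde y-y$, $w$, and $\tilde x_J$ are $O(q\chi_J)$.

Indeed, integration over $\xi_k$ turns the derivative into a difference quotient over an interval of length $\varepsilon\tilde y_k$. Its numerator differs from the one for $p_k$ by $O(\Lambda q\chi_J)$, and its denominator differs by $O(\varepsilon q\chi_J)$. Since $\varepsilon y_k\ge q\chi_J/\varepsilon$, the claim follows.

By (3.7) and $|\xi_k-1|\le\varepsilon$,
$$F^0(y')-F^0(y)=\sum_{k\in I}p_k(y'_k-y_k)+O(q\Lambda\varepsilon).$$
By (3.6), the laws of $(\xi_ky_k)_{k\in I}$ and $(\xi_ky'_k)_{k\in I}$ are within $O(\varepsilon/\chi_J)$ in total variation. The quantity $F(\cdot\,;\varphi',x')-F^0$ is the expectation of a function of size $O(\Lambda\chi_J)$. It therefore changes by only $O(\Lambda\varepsilon)$ when $y'$ is replaced by $y$. Finally, $q_{s'}-q_s=O(q/N)$ and $\chi_J\le\varepsilon^2N$. Together these estimates give
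$$\nabla U_J=\sum_{k\in I}p_k(y'_k-y_k)+q_s[F(y;\varphi',x')-F(y;\varphi,x)]+O(q\Lambda\varepsilon). \tag{3.8}$$

Thus Lemma 3.1 applies with $B=O(q\Lambda)$. Let $V_s=V(s,\cdot)$. Statement (i) holds for $U_\emptyset$ because $|y|=O(qN)$, and hence it holds for $V_s$.

If $s'=s$ and the two states are at distance 1, at most one of the two main terms in (3.8) is nonzero. Its absolute value is at most $q_s\Lambda$. Equation (3.1) now gives (ii), since $\rho$ is a path metric on $S_{HN}$.

*Step 2: The inequality.* Fix $z$ as in (iii), a separating set $J$, and an action $a$. Let $(\varphi',w)$ be the next phase and queue increment in the ordinary transition, and put $w_0=1$.

Let $Y$ be a random rounding of $(\xi_ky_k)_{k\in I}$. Replace $x_k$ by $Y_k$ for $k\in I\setminus\{0\}$. For large $N$, both numbers are at least $b$, so the type is unchanged. Also, $\sigma Y_k\le b$ and $Y_0\le\lceil\tau_s\rceil$. We may therefore apply (3.4) at this state and time $Y_0$, with the same costs and with $(\varphi',w)$ independent of $Y$.

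In that inequality, replace the number removed from queue $k\in I\setminus\{0\}$ by $\ell_k=\lfloor\sigma y_k+\eta_k\rfloor$. The expected absolute change is $\sigma E|Y_k+w_k-y_k|=O(\varepsilon)$. Omit the removals from queues in $J$, whose expected number is $O(\varepsilon^2)$. These changes cost $O(\Lambda\varepsilon)$.

With $\ell_0=0$, the shift $w_I-\ell$ is bounded, integer valued, and independent of $Y$. Its mean is $v$, where $v_0=1$ and $v_k=Ew_k-\sigma y_k$. Averaging over $Y$ and using (3.7) yields
$$\bar\lambda_s\cdot c(i,a)-g+\sum_{k\in I}p_kv_k+EF(y;\varphi',x+w)-F(y;\varphi,x)\ge-O(\Lambda\varepsilon). \tag{3.9}$$

Now make a $P^{\sigma'}$ transition from $z$, with $s'=s+1$. We have $y'_0-y_0=q_s$. For $k\in I\setminus\{0\}$, condition (3.3) gives
$$E(y'_k-y_k)=q_{s+1}(1-\sigma')(x_k+Ew_k)-q_sx_k=q_sv_k+O(q/N).$$
Removals from queues in $J$ again have expectation $O(\varepsilon^2)$. Taking expectations in (3.8) and using (3.9) proves (iii) with $U_J$ in place of $V$. Averaging with the weights in (3.1) proves it for $V$. ■

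## 4. COP WITH BOUNDED COSTS

A standard change of variables explains why reneging is the right approximation. If $x(t)$ moves with velocity $v$, then $y=x/t$ satisfies $dy/d\log t=v-y$. A system growing in proportion to time thus looks like a system with linear reneging. The following theorem makes this correspondence quantitative.

**THEOREM 4.1:** *Assume (Q1) and (Q2). There are constants $C,\Lambda_0,N_0$, computable from $d,b,M$, such that for $\Lambda\ge\Lambda_0$, $N\ge N_0$, and $e=C\Lambda N^{-1/(3d+2)}$,*
$$\mathcal R+e\mathbf 1\subset\mathcal R_N^\Lambda,\qquad \mathcal R_N^\Lambda+e\mathbf 1\subset\mathcal R. \tag{4.1}$$
*Given $r$ and $\mu$ as in (2.4), a randomized Markov policy achieving $r+e\mathbf 1$ is obtained by solving one finite linear program for each of a sequence of geometrically growing time intervals.*

**PROOF:** Steps 1 and 2 prove the first inclusion, and Steps 3 and 4 prove the second.

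Fix a probability vector $\lambda\in\mathbb R^{m+1}$, and put
$$g_N=\min_{r\in\mathcal R_N^\Lambda}\lambda\cdot r=\min_\mu[\lambda\cdot\mu(c)+\Lambda\delta(\mu)]\in[0,1].$$
By duality for $W$ and the minimax theorem, there is a $\Lambda$-Lipschitz $h$ on $S_N$ such that
$$\lambda\cdot c+P^{1/N}h-h\ge g_N. \tag{4.2}$$
Then $u(t,\varphi,x)=h(\varphi,x\wedge bN)$ satisfies (3.4) with $\sigma=1/N$, $\lambda(t)=\lambda$, and $g=g_N$.

*Step 1: Comparison of $\Delta_N$ and $\Delta_{2N}$.* Apply Proposition 3.2 with $H=2$, $\sigma'=1/(2N)$, $q_s=q=1/2$, and $n=N$. Integrate (iii) against any state–action distribution $\mu$ for $\Delta_{2N}$, use (ii), and sum over $s$. This gives
$$\tfrac N2[\lambda\cdot\mu(c)-g_N+(1+O(\varepsilon))\Lambda\delta(\mu)]+\nu(V_N-V_0)\ge-O(\Lambda\varepsilon N).$$
By (i), $V_N-V_0=O(\Lambda\varepsilon N)$. Moreover, $\delta(\mu)=O(1)$ because jumps are bounded. Hence $g_{2N}\ge g_N-O(\Lambda\varepsilon)$. The errors are summable along $N,2N,4N,\dots$, so
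$$g_N\le\limsup_{N'\to\infty}g_{N'}+O(\Lambda\varepsilon). \tag{4.3}$$

*Step 2: Comparison with an arbitrary policy.* Let $\theta$ achieve $r$, and put $a_t=E_\theta\,\lambda\cdot c(X_t,A_t)$. Fix $H$, and apply Proposition 3.2 with
$$\sigma'=0,\qquad q_s=\frac N{N+s},\qquad q=\frac1H,\qquad n=(H-1)N.$$
In slot $t=N+s$, every queue is at most $bt$, so (iii) applies along the process. The oscillation of $h$ is at most $\Lambda(bdN+1)$. Summing and using (i) gives
$$\sum_{t=N}^{HN-1}\frac{a_t-g_N}{t}\ge-\Lambda(bd+1)-O_H(\Lambda\varepsilon).$$
Summation by parts and (1.1) give
$$\limsup_{N\to\infty}\sum_{t=N}^{HN-1}\frac{a_t}t\le1+(\lambda\cdot r)\log H.$$
Let $N\to\infty$, divide by $\log H$, and let $H\to\infty$. We obtain $\limsup_Ng_N\le\lambda\cdot r$.

By (4.3), $g_N\le\lambda\cdot r+O(\Lambda\varepsilon)$, uniformly in $\lambda$ and $r$. The set $\mathcal R_N^\Lambda$ is closed and convex, and is preserved by increasing any coordinate. Separation therefore proves the first inclusion.

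*Step 3: A policy for one interval.* Fix $\mu$ for $\Delta_N$, write $\delta=\delta(\mu)$, and set $H=\lceil4M\rceil$. For integers $T\ge N$, let $\nu_T$ be the image of $\nu$ under $(\varphi,x)\mapsto(\varphi,\lfloor Tx/N\rfloor)$.

Given a finitely supported law $\pi$ for $X_T$, let $\mathcal E_T(\pi)$ be the minimum, over policies in $\Delta$, of
$$\max_{\substack{0\le l\le m\\T\le t'\le HT}}E\sum_{t=T}^{t'-1}[c_l(X_t,A_t)-\mu(c_l)]\;+\;W(\operatorname{law}X_{HT},\nu_{HT}). \tag{4.4}$$
Both terms are nonnegative. The minimization is a finite linear program in the state–action probabilities and a coupling, and it yields a randomized Markov policy. We claim that
$$\mathcal E_T(\nu_T)\le C_1(\varepsilon+\delta)T, \tag{4.5}$$
where $C_1$ depends only on $d,b,M$.

By the minimax theorem, it suffices to bound the minimum for a fixed 1-Lipschitz $f$ on $S$ and a fixed distribution on the pairs $(l,t')$. Let $\lambda_l(t)$ be the probability that the pair has first coordinate $l$ and $t'>t$. For $0\le t\le HT$, put
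$$u(t,i)=\min E\left[\sum_{k=t}^{HT-1}\lambda(k)\cdot c(X_k,A_k)+f(X_{HT})\ \middle|\ X_t=i\right],$$
and put $u(t,\cdot)=f$ afterwards. We must prove that
$$\nu_T(u(T,\cdot))\le\sum_{t=T}^{HT-1}\lambda(t)\cdot\mu(c)+\nu_{HT}(f)+O((\varepsilon+\delta)T). \tag{4.6}$$

The running cost is a mixture of partial sums, so (Q2) makes $u$ $2M$-Lipschitz in the state. The finite horizon optimality equation then makes it $(1+2M(bd+1))$-Lipschitz in time. That equation also gives (3.4), with $\sigma=g=0$, for $t\le HT-1$.

Apply Proposition 3.2 with this Lipschitz constant and with
$$\sigma'=1/N,\qquad q=T/N,\qquad q_s=q(1+1/N)^s.$$
Here $\tau_s=Nq_s$. Take the largest $n$ for which $\tau_n\le HT$. Then $n\le HN$, $\tau_{n-1}\le HT-1$, and $HT-\tau_n=O(T/N)$. Integrating (iii) against $\mu$, using (ii), and summing gives
$$\nu(V_0)\le\sum_{s<n}q_s\bar\lambda_s\cdot\mu(c)+\nu(V_n)+O((\varepsilon+\delta)T).$$
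By (i), $\nu(V_0)$ and $\nu(V_n)$ are within $O(\varepsilon T)$ of $\nu_T(u(T,\cdot))$ and $\nu_{HT}(f)$, respectively. Since $\hat\tau_s-\tau_s=O(\varepsilon T)$, we also have
$$\sum_{s<n}q_sP(\hat\tau_s<t')=t'-T+O(\varepsilon T),\qquad T\le t'\le HT.$$
Averaging over $(l,t')$ proves (4.6), and hence (4.5).

*Step 4: Joining the intervals.* Couple $\pi$ and $\nu_T$ optimally, and apply (Q2) to each pair of initial states. This gives
$$\mathcal E_T(\pi)\le C_1(\varepsilon+\delta)T+2M\,W(\pi,\nu_T).$$
Put $T_k=H^kN$. Use any Markov policy before $T_0$. On $[T_k,T_{k+1})$, use a minimizer of (4.4) for the actual law of $X_{T_k}$, and denote the minimum by $e_kT_k$. Then
$$e_{k+1}\le C_1(\varepsilon+\delta)+\frac{2M}{H}e_k\le C_1(\varepsilon+\delta)+\frac{e_k}2.$$
Thus $\limsup_ke_k\le2C_1(\varepsilon+\delta)$.

For $T_k\le t\le T_{k+1}$, the expected total of cost $l$ before slot $t$ exceeds $t\mu(c_l)$ by at most $N+\sum_{j\le k}e_jT_j$. Since $\sum_{j\le k}T_j\le2T_k$, the policy achieves
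$$\mu(c)+4C_1(\varepsilon+\delta)\mathbf 1.$$
Taking $\Lambda_0=\max(1,4C_1)$ proves the second inclusion. The final constants come only from Steps 1, 3, and 4, where all estimates are effective. ■

**COROLLARY 4.2:** *In the setting of Theorem 4.1, suppose that some policy meets every constraint with slack $\gamma\ge2e$. Let $G_N$ minimize $r_0$ over $r\in\mathcal R_N^\Lambda$, subject to $r_l\le K_l-e$ for $l\ge1$. Then*
$$G-e\le G_N\le G+e+2e/\gamma.$$
*The resulting policy satisfies the original constraints and has average cost at most $G+2e+2e/\gamma$.*

**PROOF:** Mix a nearly optimal feasible policy with the strictly feasible one, giving the latter probability $2e/\gamma$. This creates slack $2e$ at an extra cost of at most $2e/\gamma$. The first inclusion in (4.1) gives the upper bound on $G_N$. The second gives a feasible policy of cost at most $G_N+e$, and hence the remaining statements. ■

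For a fixed system, the program computing $G_N$ has size polynomial in the reciprocal of the desired accuracy.

## 5. VERIFICATION OF THE ASSUMPTIONS FOR NETWORKS

A *network* has $d$ customer classes. Arrival vectors are i.i.d. and bounded, and equal zero with positive probability. Arrivals join at the end of their slot. The phase records the last $L$ arrival vectors, and $\varphi_0$ is the zero record.

There are finitely many *activities*, each serving one class. In a slot, an activity completes one customer with a specified probability. It then routes that customer to a class or to the exit according to a specified distribution. Outcomes are independent of each other, of arrivals, and of the past.

An action is a set of activities, at most one per class, chosen from a family $\mathcal A$ closed under taking subsets. It is allowable if the classes it serves are nonempty. The model includes scheduling, routing, service rate control, and feedback.

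Let $v(a)$ be the mean queue increment under $a$. The network is *stabilizable* if some convex combination of the vectors $v(a)$ is strictly negative in every coordinate. We admit two kinds of cost, scaled to lie in $[0,1]$.

- A *monotone cost* depends on $(\varphi,x\wedge b,a)$ and is nondecreasing in $x$ and, under inclusion, in $a$. Service costs and indicators of long queues are examples.
- A *flow cost* is an affine function of $v(a)$. A lower bound on throughput is a constraint of this kind.

Deadline costs are monotone. Consider a fixed route with its own classes, entered at its first class and served in order of arrival. If it holds $n$ customers and had $\alpha_j$ arrivals $j$ slots ago, then the number of its customers whose age is exactly $L$ is
$$\min\{\alpha_L,(n-\alpha_1-\dots-\alpha_{L-1})^+\}.$$

Assumption (Q1) holds for a sufficiently large $b$. The next lemma uses the max-weight rule of Tassiulas and Ephremides [15].

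**LEMMA 5.1:** *For a stabilizable network, there is $M_0$ such that, for every $y\in(\mathbb Z_+\cup\{\infty\})^d$, the queue vector can be brought from $x$ to a vector at most $y$ in expected time at most $M_0|(x-y)^+|$. This remains true when customers are also removed by reneging or overflow.*

**PROOF:** Put $\omega=(x-y)^+$, and let $\|\cdot\|$ be the Euclidean norm. By stabilizability, some $a\in\mathcal A$ has $\omega\cdot v(a)\le-\kappa\|\omega\|$, where $\kappa>0$ is fixed. Deleting the activities at classes with $\omega_k=0$ cannot increase this product, and leaves an allowable action. If $w$ is its increment, then $0\le\omega'\le\omega+w$. Hence
$$E\|\omega'\|\le\|\omega\|-\kappa+O(1/\|\omega\|).$$
It follows that $\omega$ reaches a fixed ball in expected time $O(|\omega|)$.

Every class has a route to the exit of positive probability. Otherwise, the classes without such a route would have nonnegative total drift under every action. Within the ball, serve excess customers one at a time along shortest exit routes. With probability bounded below, no arrivals occur and $\omega$ reaches zero in a bounded number of slots. After a failed attempt, $\omega$ is still bounded, and we repeat the procedure. ■

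**PROPOSITION 5.2:** *A stabilizable network with monotone or flow costs satisfies (Q2). Moreover, (2.1) holds in every $\Delta_N$, with a constant independent of $N$.*

**PROOF:** Let $i\ne j$. Call the system started at $j$ the *leader* and the one started at $i$ the *follower*. Hold the leader fixed until the follower, using Lemma 5.1, has no more customers in any class. This takes a time $\tau$ with $E\tau=O(\rho(i,j))$.

Then simulate the leader's policy with the follower's arrivals. The follower uses the leader's action, omitting activities at its own empty classes. Shared activities have common outcomes, and omitted activities are simulated independently. In $\Delta_N$, the two systems use the same variables $\eta_k$.

The gap between their queue vectors remains nonnegative, and its total cannot increase. Indeed, an omitted activity can only move or remove one unit of the gap. For reneging, the assertion holds because both $\lfloor x/N+\eta\rfloor$ and $x-\lfloor x/N+\eta\rfloor$ are nondecreasing in the integer $x$.

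After $L$ coupled slots, the phases agree. Over any horizon, therefore, a monotone cost totals at most $\tau+L$ more for the follower than for the leader.

The initial gap is $O(\rho(i,j)+\tau)$, and the two clocks differ by $\tau$. The states at any common clock reading are thus within $O(\rho(i,j)+\tau)$, which proves (2.2).

Finally, $E\sum_{t<n}v(A_t)$ is the expected net change in the queue vector plus the expected vector of total reneging. During the coupled slots, each extra removal from the leader reduces the gap by one. The two reneging totals consequently differ by $O(\rho(i,j)+\tau)$. This proves (2.1) for flow costs. ■

Let $\mathcal R_N$ consist of the vectors $r\ge\mu(c)$ with $\mu$ invariant for $\Delta_N$. This is the region given by the usual finite-state linear program.

One may also wish to forbid unbounded growth. Call a policy *stable* if it regenerates at $o$ in cycles of finite mean length. Let $\mathcal R^{\rm st}$ be the set of vectors achieved by stable policies.

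**THEOREM 5.3:** *For a stabilizable network with monotone or flow costs, there are constants $C,C'$ such that the following hold for large $N$, with $e=CN^{-1/(3d+2)}$:*

(i) *$\mathcal R+e\mathbf 1\subset\mathcal R_N$ and $\mathcal R_N+e\mathbf 1\subset\mathcal R$.*

(ii) *Define $\mathcal R_N^{\rm st}$ as $\mathcal R_N$, using only invariant $\mu$ under which at most $e$ customers renege per slot on average. Then*
$$\mathcal R^{\rm st}+e\mathbf 1\subset\mathcal R_N^{\rm st},\qquad\mathcal R_N^{\rm st}+C'e\mathbf 1\subset\mathcal R^{\rm st}.$$

**PROOF:** Fix a probability vector $\lambda$. A discounted total is a mixture of finite horizon totals. By Proposition 5.2, the discounted value functions for $\lambda\cdot c$ in $\Delta_N$ are therefore $M$-Lipschitz, uniformly in $N$ and the discount factor. Letting that factor tend to 1 along a subsequence gives a constant $g$ and an $M$-Lipschitz $h$ with
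$$g+h=\min_a\{\lambda\cdot c+P^{1/N}h\}. \tag{5.1}$$
For $\Lambda\ge M$, every $\mu$ then satisfies $\lambda\cdot\mu(c)+\Lambda\delta(\mu)\ge g$. Equality is attained by an invariant distribution of a policy realizing the minimum in (5.1). By separation, $\mathcal R_N^\Lambda=\mathcal R_N$, and Theorem 4.1 gives (i).

For (ii), add the flow cost $\sum_kv_k(a)$, suitably scaled. Under an invariant $\mu$, its mean is the reneging rate. In $\Delta$, its expected total over $T$ slots is the expected population at time $T$. For a stable policy this is $o(T)$, since the population is bounded by a constant times the age of the current cycle. Applying (i) to the enlarged cost vector, and increasing $C$ if necessary, proves the first inclusion.

Conversely, let $r\in\mathcal R_N^{\rm st}$. By (i), there are a policy and a large $T\ge1/e$ for which the expected average costs over $T$ slots are at most $r+O(e)\mathbf 1$, and the expected final population is $O(eT)$.

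Run this policy for $T$ slots, return to $o$, and repeat. By Lemma 5.1 and the positive probability of $L$ slots without arrivals, the return takes expected time $O(1+eT)$. The renewal reward theorem gives the second inclusion. ■

The argument of Corollary 4.2 applies to both parts of the theorem.

With only monotone costs, there are simpler policies. Let $\mathcal B_N$ be defined like $\mathcal R_N$, but for the network without reneging in which each buffer holds $N$ customers and overflow is discarded.

For $J\subset\{1,\dots,d\}$, define a further finite model $\Gamma_J$. Classes outside $J$ are held at level $b$, and classes in $J$ have buffers of size $N$. Each customer who overflows from a class in $J$ adds $M_0+L$ to every cost. Let $\mathcal G_J$ be the set of vectors dominating the mean cost of an invariant distribution for $\Gamma_J$.

**THEOREM 5.4:** *For a stabilizable network with only monotone costs, there is a constant $C$ such that, for large $N$,*
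$$\mathcal R\subset\mathcal B_N,\qquad \mathcal B_N+CN^{-1/(3d+2)}\mathbf 1\subset\operatorname{conv}\bigcup_J\mathcal G_J\subset\mathcal R. \tag{5.2}$$

Thus the controller can choose by an initial lottery which queues to treat as permanently long, and can manage the rest using a finite model.

**PROOF:** Let the truncated network follow the original one from $o$, as in Proposition 5.2. Its costs are no larger, and every limit point of its expected state–action frequencies is invariant. This proves the first inclusion.

For the last inclusion, let the original network follow a stationary simulation of $\Gamma_J$. At the start, and after each overflow, pause the simulation and apply Lemma 5.1 with $y_k=\infty$ outside $J$. An overflow of $k$ customers causes an expected pause of at most $M_0k$ slots, followed by at most $L$ slots with unequal phases. The overflow charge covers both. At all other times the follower's costs are no larger. Hence $\mathcal G_J\subset\mathcal R$, and $\mathcal R$ is convex.

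For the middle inclusion, fix a probability vector $\lambda$. The coupling in Proposition 5.2 also applies within $\Gamma_J$, because the follower overflows no more than the leader during coupled slots. As in (5.1), the optimality equation has a solution $(g_J,h_J)$, where $g_J=\min_{r\in\mathcal G_J}\lambda\cdot r$ and the Lipschitz constant of $h_J$ is independent of $N$ and $\lambda$.

Normalize $h_J(\varphi_0,0)=0$. Apply Lemma 3.1 to $U_J(\varphi,x)=h_J(\varphi,x_J)$ on the truncated network, with one-step transitions as successors. If $J$ separates $x$ and $N$ is large, all queues outside $J$ are at least $b$, and no queue in $J$ can overflow in the next slot. Writing $P$ for the truncated transition law, we obtain
$$\lambda\cdot c+PU_J-U_J\ge g_J.$$
Consequently, $\lambda\cdot c+PV-V\ge\min_Jg_J-O(\varepsilon)$ everywhere. Integrate against an invariant distribution and apply separation. ■

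**Remark 5.5:** The queue in [13, Sect. 7] has Bernoulli arrivals of rate $p$ and a choice of positive service probabilities, so it cannot idle while occupied. The results of this section still apply when its fastest rate exceeds $p$. In Lemma 5.1 we use that rate, and the follower omits service only when empty. The waiting cost is the monotone function
$$c_1=\alpha_L\,1\{x>\alpha_1+\dots+\alpha_L\}. \tag{5.3}$$

## 6. EXAMPLES WITH QUALITY OF SERVICE CONSTRAINTS

The first example shows why our policies cannot in general be stationary.

**Example 6.1:** In the queue of Remark 5.5, take $p=1/2$, $L=3$, and $K_1=1/4$. Let the service probabilities be $1/10$ and $9/10$, with costs $1/100$ and 1 per busy slot.

Always serving fast has average cost $5/9$. By [13, Prop. 7.1], a fraction $(5/9)(1/5)^3=1/225$ of its customers then wait at least three slots. Now choose initially to serve fast forever with probability $3/5$, and slowly forever otherwise. This lottery achieves
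$$r_0=\frac13+\frac1{250}<0.34,\qquad r_1=\frac35\cdot\frac1{450}+\frac25\cdot\frac12<\frac14.$$

In contrast, *every feasible randomized stationary policy has average cost at least $1/2$.* Under such a policy, $o$ is accessible from every state. If $o$ is not positive recurrent, then no state is, and the expected fraction of time with $x\le3$ tends to zero. By (5.3), the average waiting cost is then $1/2$, which is infeasible.

If $o$ is positive recurrent, the departure rate is $1/2$. The fraction $f$ of slots using fast service must satisfy $1/2\le1/10+(8/10)f$. Hence $f\ge1/2$, as claimed.

These data satisfy the hypotheses of [13, Prop. 7.2], whose proof is omitted there. The conclusion drawn from that proposition and [13, Thm. 4.3], that limit points of the finite-state solutions solve COP, therefore fails in general. The corresponding argument for a mean queue length constraint uses a cost tending to infinity, which (5.3) does not. The example makes no claim about the particular scenarios computed in [13].

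The second example shows that, with a throughput constraint, buffer truncation can give the wrong value as well.

**Example 6.2:** Class 1 has Bernoulli arrivals of rate $3/4$ and service probability 1, and its customers exit after service. Class 2 has independent Bernoulli arrivals of rate $1/200$. Its customers move to class 3 and then exit. Classes 2 and 3 each have service probability $1/100$. Any set of nonempty classes may be served. Put
$$c_0=1\{\text{class 2 and another class are both served}\},$$
$$c_1=1\{x_1\ge2\},\qquad c_2=1\{\text{class 3 is not served}\},$$
and take $K_1=0.6$ and $K_2=0.55$.

The first two costs are monotone, while $c_2=\frac12+100(v_2+v_3)$ is a flow cost. The network is stabilizable. Serving every nonempty class gives constraint costs $0$ and $1/2$, so COP is strictly feasible.

*The truncated problem has value zero for all large $N$.* Alternate between two periods, each lasting $100N$ slots. Serve only class 2 in the first, and only classes 1 and 3 in the second. This incurs no $c_0$ cost.

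After the initial cycle, the following statements hold with probability tending to 1, by the law of large numbers. Class 2 starts a first period with at least $N/2-o(N)$ customers, and so completes $N-o(N)$ services during it. Class 3 is then busy for all but $o(N)$ slots of the second period. Within $4N+o(N)$ slots of the start of that period, class 1 falls to at most one customer, and it stays there until the period ends. The constraint costs are therefore at most $0.52+o(1)$ and $0.5+o(1)$.

*The original problem has value at least $1/20$.* Fix a policy and a horizon $n$, and let $Z_l$ be the total of cost $l$. Let $T\le n$ be the last time at which $x_1\le1$, so that $T\ge n-Z_1-1$. Let $t_k$ and $t'_k$ count the slots in which class $k$ is served in $[0,T)$ and $[T,n)$, respectively.

By Doob's inequality, arrival and completion counts differ from their compensators, uniformly up to $n$, by quantities of expectation $O(\sqrt n)$. Up to errors of this size, conservation of customers gives
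$$t_1\ge3T/4,\qquad t_3\le t_2,\qquad t_3+t'_3\le t_2+t'_2.$$
Split $Z_0=z+z'$ at time $T$. By the definition of $c_0$,
$$t_1+t_2\le T+z,\qquad t'_2+t'_3\le n-T+z'.$$
With the same errors, it follows that
$$n-Z_2=t_3+t'_3\le t_2+\tfrac12(t'_2+t'_3)\le\frac n2-\frac T4+Z_0.$$
Thus
$$EZ_0\ge\frac n2-EZ_2+\frac{n-EZ_1}4-O(\sqrt n).$$
Every feasible policy therefore has average cost at least $0.5-0.55+0.4/4=1/20$.

Truncation errs because it repeatedly erases a backlog that the real system would have to serve. By Theorem 5.3, the reneging approximation gives the correct limit.

We do not claim that the exponent $1/(3d+2)$ is best possible. The constants for networks depend on the stability margin, and the programs grow exponentially with $d$ and $L$. Unbounded holding costs are not covered by our results.
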